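# Sampled Scenario Trees for Convex Multistage Stochastic Programs without Recourse Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $T$-stage stochastic programs with $m$ decision variables in total, independent innovations of arbitrary distribution, and a nonnegative, lower semicontinuous convex cost that may take the value $+\infty$. Relatively complete recourse, Lipschitz continuity, strict feasibility and moment conditions are not assumed. We show that a sampled scenario tree is reliable once its branching factor is of order $m^2(T/\varepsilon)^3$, up to a logarithm. With high probability, its optimal value bounds the true expected cost of some policy outside an event of probability $\varepsilon$. For feasibility problems the order $m^2T/\varepsilon$ suffices. If the decisions are bounded, by a constant that enters no estimate, such a policy can be constructed from polynomially many observations. For bounded linear models with integer data and a somewhat larger tree, it can be evaluated in time polynomial in the size of the tree problem. In contrast, the optimal solution of the tree problem itself may need a branching factor exponential in $T$.

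## 1 Introduction

Planning problems in which decisions alternate with observations, such as the operation of reservoirs and power plants, are commonly formulated as multistage stochastic programs. Accounts of the theory are given by Ruszczyński and Shapiro (2003) and Shapiro et al. (2021).

Let $\eta=(\eta_2,\dots,\eta_T)$ consist of independent random elements, the *innovations*, and write $\eta^t=(\eta_2,\dots,\eta_t)$. A *policy* $x=(x_1,\dots,x_T)$ chooses $x_t\in\mathbb R^{m_t}$ as a measurable function of $\eta^t$, so that $x_1$ is deterministic. With $m=m_1+\dots+m_T$, we consider the program

$$
v=\inf\{\mathbb E[f(x,\eta)] : x \text{ is a policy}\}. \tag{1}
$$

Here $f(\cdot,\eta):\mathbb R^m\to[0,\infty]$ is convex, and constraints are expressed by the value $+\infty$. The dependence of $f$ on $\eta$ is arbitrary. Hence the data of the model may form any dependent process that is generated from the innovations. The linear model of Heitsch and Römisch (2011) is of this type after an integrable lower bound has been subtracted from its cost. Their dual feasibility condition supplies such a bound.

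To approximate (1), one draws $n$ observations of each innovation and combines them in all possible ways. This gives a scenario tree with branching factor $n$ and optimal value $\hat v$. We ask how large $n$ must be before the performance promised by the tree can be obtained in the true model.

The available guarantees for scenario trees rest on

- (i) stability estimates that account for filtrations (Heitsch et al. 2006; Heitsch and Römisch 2011; Pflug and Pichler 2012, 2026);
- (ii) uniform convergence of sampled cost-to-go functions (Shapiro 2006);
- (iii) the scenario theorem of Calafiore and Campi (2005) and Campi and Garatti (2008), and related feasibility bounds for two stages (Chen and Luedtke 2022; Lam and Li 2022);
- (iv) extensions of (iii) to more stages (Vayanos et al. 2012; Liu 2020; Maggioni et al. 2025).

We comment on their assumptions. The results in (i) and (ii) need Lipschitz estimates, and they need every decision that is feasible so far to have a feasible continuation. This *relatively complete recourse* fails, for instance, when a reservoir may run dry and shortfalls are prohibited. If constraints may be violated by a tolerance, covering arguments still apply, but the sample size then grows as the tolerance tends to zero. The scenario theorem in (iii) needs no quantitative regularity. Its sample size depends only on the number of variables and on the risk and confidence levels. In (iv), Vayanos et al. fix a parametric class of decision rules, Liu uses a special structure of the feasible domains, and the sample size of Maggioni et al. at each stage grows with those of the preceding stages. We know of no earlier bound that is polynomial in $m$ and $T$ for general convex models with exact constraints and unrestricted policies.

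In this paper we prove such a bound. Let $\mathbb E_\varepsilon$ denote the expectation from which the worst $\varepsilon$-fraction of outcomes has been omitted. Suppose that $f$ is lower semicontinuous in $x$ and that the decisions lie in a bounded set of arbitrary size. If

$$
n\ge 2^{15}m^2(T/\varepsilon)^3\ln(n/\delta),
$$

then with probability at least $1-\delta$ we obtain a policy $\hat x$ with

$$
\mathbb E_\varepsilon[f(\hat x,\eta)]\le\hat v
$$

(Theorem 6). In particular, if the tree problem is feasible, then $\hat x$ satisfies all constraints exactly with probability at least $1-\varepsilon$. The construction uses $n^3$ observations per stage and no other knowledge of the distributions. The resulting statement about optimal values also holds for unbounded decisions (Corollary 7) and for conditional sampling from an arbitrary process (Corollary 9). The tree still has $n^{T-1}$ scenarios. What is polynomial is its branching factor and the number of observations.

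The usual proof of the scenario theorem counts the observations that determine the optimal solution. In a multistage model there may be $2^{T-2}$ of them, and the optimal first-stage decision of the tree may be useless unless $n$ is exponential in $T$ (Proposition 2). We therefore choose decisions differently. The sample is divided into blocks, and each scalar decision is computed with one block left out at a time. It is then rounded to the simplest number compatible with these values, and the most influential block is discarded. Convexity preserves feasibility. Every block that is never discarded turns out to be usable as a test sample, although it took part in all computations.

Several ingredients have counterparts in learning theory. Paying only for the length of a common prefix of digits goes back to private algorithms of Beimel et al. (2013) and Bun et al. (2015). Beimel et al. (2019) choose points of convex sets one coordinate at a time, Sadigurschi and Stemmer (2021) delete data after each coordinate, and Fang et al. (2022) report values of a monotone statistic on slightly smaller samples. We also use sample compression (Littlestone and Warmuth 1986) and a union bound over short transcripts (Dwork et al. 2015).

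Section 2 introduces the tree value functions, an estimate for truncated expectations, and the negative example. Section 3 contains the algorithm and the main theorem. The general construction is not computationally efficient, and Section 4 gives a version for linear models that runs in time polynomial in the size of the tree problem.

## 2 Multistage Models and Sampled Trees

Throughout, $T\ge2$ and $m_t\ge1$ for all $t$, so that $m\ge T$. We use the following conditions.

**(A1)** The innovations are independent, and $\eta_t$ has law $P_t$ on a measurable space $\Xi_t$.

**(A2)** The function $f$ is a convex normal integrand with values in $[0,\infty]$. In particular, $f(\cdot,\eta)$ is convex and lower semicontinuous. It may be identically $+\infty$.

**(A3)** There is $D<\infty$ such that $f(x,\eta)=+\infty$ whenever $x\notin[-D,D]^m$.

Condition (A3) only ensures that minima are attained.

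For a random variable $Z$ with values in $[0,\infty]$ and $\varepsilon\in(0,1)$, the *truncated expectation* is

$$
\mathbb E_\varepsilon[Z]:=\int_0^\infty\big(\mathbb P(Z>\tau)-\varepsilon\big)_+\,d\tau
=\min\{\mathbb E[\theta Z]:0\le\theta\le1,\ \mathbb E[\theta]\ge1-\varepsilon\}, \tag{2}
$$

where $0\cdot\infty=0$. To see the equality, write $\mathbb E[\theta Z]=\int_0^\infty\mathbb E[\theta 1_{\{Z>\tau\}}]\,d\tau$. The integrand is at least $(\mathbb P(Z>\tau)-\varepsilon)_+$. Equality holds if $\theta$ is $1$ below a $(1-\varepsilon)$-quantile of $Z$, is $0$ above it, and takes at the quantile the constant value that gives $\mathbb E[\theta]=1-\varepsilon$.

If $\mathbb E_\varepsilon[Z]$ is finite, then $\mathbb P(Z=\infty)\le\varepsilon$. We put

$$
v_\varepsilon:=\inf\{\mathbb E_\varepsilon[f(x,\eta)]:x\text{ is a policy}\}\le v.
$$

*Remark 1* An exceptional event is unavoidable, because a finite sample misses rare constraints. Under (A1)–(A3) we have $v_\varepsilon\uparrow v$ as $\varepsilon\downarrow0$. Indeed, choose policies $x^k$ and weights $\theta_k$ with $\mathbb E[1-\theta_k]\le2^{-k}$ and $\mathbb E[\theta_kf(x^k,\eta)]\le v_{2^{-k}}+2^{-k}$. We may assume that $x^k$ takes values in $[-D,D]^m$, so a subsequence converges weakly in $L_2$ to a policy $x$. The weights $\vartheta_K=\inf_{k\ge K}\theta_k$ increase to $1$ almost surely. The convex functional $\mathbb E[\vartheta_Kf(\cdot,\eta)]$ is lower semicontinuous by Fatou's lemma, and hence weakly lower semicontinuous. Thus $\mathbb E[\vartheta_Kf(x,\eta)]\le\lim_{\varepsilon\downarrow0}v_\varepsilon$, and the claim follows as $K\to\infty$.

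Let $\zeta_{t,i}$, for $t=2,\dots,T$ and $i=1,2,\dots$, be independent observations with laws $P_t$, independent of $\eta$. The *sampled tree* has the $n^{T-1}$ equally likely scenarios $(\zeta_{2,i_2},\dots,\zeta_{T,i_T})$ with $i_2,\dots,i_T\le n$. Its decisions at stage $t$ may depend on $(i_2,\dots,i_t)$. Its optimal value is $\hat v\in[0,\infty]$.

We need value functions for subtrees as well. Let $S=(S_2,\dots,S_T)$ be a tuple of nonempty finite lists, where $S_t$ has entries in $\Xi_t$. Let $y$ consist of $x_1,\dots,x_{t-1}$ and an initial segment of the components of $x_t$, which may be empty or complete. Under (A2) and (A3), define

$$
\begin{aligned}
V_T(y,\eta^T;S)&:=\min_z f\big((y,z),\eta^T\big),\\
V_t(y,\eta^t;S)&:=\min_z\frac1n\sum_{\zeta\in S_{t+1}}V_{t+1}\big((y,z),(\eta^t,\zeta);S\big),\qquad t<T,
\end{aligned} \tag{3}
$$

where $z$ ranges over the remaining components of $x_t$. The weight is $1/n$ whatever the length of the list. Backward induction gives three properties.

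- **(V1)** The function $V_t$ is convex and lower semicontinuous in $y$, its level sets in $y$ are compact, and the minima in (3) are attained.
- **(V2)** Deleting entries from the lists does not increase $V_t$, because $f\ge0$.
- **(V3)** The function $V_t$ does not depend on $S_2,\dots,S_t$.

For the full sample and empty $y$, the value $V_1$ equals $\hat v$. The functions $V_t$ and the endpoints of their one-dimensional level sets are measurable by Rockafellar and Wets (1998, Chapter 14). All choices below are made by comparisons among finitely many such quantities, so they are measurable too.

Our first result combines stagewise estimates for truncated expectations.

**Proposition 1** *Let (A1) hold and let $\beta\in(0,1)$. Let $W_t=W_t(\eta^t)$, $t=1,\dots,T$, be measurable with values in $[0,\infty]$, with $W_1$ constant. Let $\mathcal B_t$ be the set of histories $\eta^{t-1}$ for which*

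$$
\mathbb E_\beta[W_t(\eta^{t-1},\cdot)]\le W_{t-1}(\eta^{t-1}) \tag{4}
$$

*fails, the truncated expectation being taken under $P_t$. If $T\beta+\sum_{t=2}^T\mathbb P(\mathcal B_t)\le\varepsilon<1$, then $\mathbb E_\varepsilon[W_T]\le W_1$.*

*Proof* Outside $\mathcal B_t$, let $\theta_t(\eta^{t-1},\cdot)$ be the minimizer described after (2) for the left-hand side of (4). On $\mathcal B_t$, let $\theta_t=0$. Then

$$
\mathbb E[\theta_tW_t\mid\eta^{t-1}]\le W_{t-1}
\quad\text{and}\quad
\mathbb E[1-\theta_t]\le\beta+\mathbb P(\mathcal B_t).
$$

For $\theta=\theta_2\cdots\theta_T$, successive conditioning gives $\mathbb E[\theta W_T]\le W_1$. Moreover, $\mathbb E[1-\theta]\le\sum_t\mathbb E[1-\theta_t]\le\varepsilon$. Now apply (2). □

The next result shows that solving the tree problem and implementing its first-stage decision is not enough.

**Proposition 2** *For every $T\ge3$ there is a model satisfying (A1)–(A3), with $m=2T-1$, $v\le1$ and polyhedral $f(\cdot,\eta)$, that has the following property. With probability at least $1-T2^{1-n}$ over the sample, the tree problem is feasible, and every policy that starts with an optimal first-stage decision of the tree is infeasible with probability at least $1-n2^{2-T}$.*

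*Proof* Let $k=T-2$. Let $\eta_2,\dots,\eta_{k+1}$ be fair bits, and let $\eta_T$ be uniform on $\{0,1\}^k$. Assign the weights $2^{-1},2^{-2},\dots,2^{-2^k}$ to the strings $j\in\{0,1\}^k$, and call them $c_j$. The sums $c(A)=\sum_{j\in A}c_j$ are distinct for distinct sets $A$. Put

$$
C_j=\operatorname{conv}\{(c(A),c(A)^2):j\in A\subseteq\{0,1\}^k\}.
$$

At each stage $t\le k$ there are two variables $u_t^0,u_t^1\in[0,1]$. Stage 1 has a further variable $w\in[0,1]$, which is the cost. Each of the last two stages has one variable fixed at zero. With $u=u_1^0+u_1^1$, the constraints are

$$
\begin{gathered}
(u,w)\in C_{\eta_T},\qquad u_t^0+u_t^1=u_{t-1}^{\eta_t}\quad(2\le t\le k),\\
u_k^{\eta_{k+1}}\ge c_{\eta_T}\quad\text{if }\eta_T=(\eta_2,\dots,\eta_{k+1}).
\end{gathered}
$$

Given a set $A$, let $u_t^b$ be the total weight of the strings in $A$ that begin with $(\eta_2,\dots,\eta_t,b)$, and let $w=c(A)^2$. This policy is feasible whenever $\eta_T\in A$. Taking $A=\{0,1\}^k$ shows that $v\le1$.

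With probability at least $1-T2^{1-n}$, both values of every bit occur in the sample. Let $A$ be the set of sampled values of $\eta_T$. Summing the constraints over the $2^k$ bit strings gives $u\ge c(A)$ for every feasible solution of the tree problem. Also $w\ge u^2$ on every set $C_j$. Hence every optimal solution has $(u,w)=(c(A),c(A)^2)$. By strict convexity of the parabola, this point belongs to $C_j$ only if $j\in A$. Finally, $\mathbb P(\eta_T\in A)\le n2^{-k}$. □

## 3 Generating Policies from Scenario Trees

We first describe the rounding. A *grid* is a finite set $G=\{g_1<g_2<\dots\}$ of real numbers. The *rank* of $g_k$ is the exponent of $2$ in the prime factorization of $k$. Between two points of equal rank there is a point of higher rank. Hence an interval that meets $G$ contains a unique grid point of highest rank.

Let $R$ be a compact interval that is a single point or meets $G$. If $R$ is a single point, let $\langle R\rangle$ be that point and give $R$ the *label* $*$. Otherwise let $\langle R\rangle$ be the grid point of highest rank in $R$, and let the label of $R$ be this rank. If $|G|<2^L$, there are at most $L+1$ labels.

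**Lemma 3** *The number $\langle R\rangle$ is determined by $G$, the label of $R$, and any one point $c\in R$.*

*Proof* For the label $*$ we have $\langle R\rangle=c$. Suppose that $R$ and $R'$ both contain $c$, have the same numerical label, and satisfy $\langle R\rangle\ne\langle R'\rangle$. A grid point of higher rank lies between these two numbers. Since $R\cup R'$ is an interval, that point belongs to $R$ or to $R'$, which is a contradiction. □

Let $2m+1\le M\le n$. Divide $\{1,\dots,n\}$ into $M$ *blocks* whose sizes differ by at most one. Each size lies between $n/(2M)$ and $2n/M$. For a nonempty set $I\subseteq\{1,\dots,M\}$, let $S^I$ be the tuple whose list at stage $t$ consists of the $\zeta_{t,i}$ with $i$ in a block of $I$.

The algorithm maintains a set $I$ of retained blocks. It applies the following operation to functions $a$ for which $-\infty<a(S^{I\setminus\{i\}})\le a(S^I)<\infty$ for all $i\in I$.

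> **Round**$(a)$: Choose the smallest $i\in I$ that minimizes $a(S^{I\setminus\{i\}})$. Form the interval
> $$R=\big[a(S^{I\setminus\{i\}}),\,a(S^I)\big]. \tag{5}$$
> Remove $i$ from $I$ and return $\langle R\rangle$.

**Algorithm 1 (Leave-one-block-out rounding)**

**Step 0:** *Let $y$ be empty, $B:=0$ and $I:=\{1,\dots,M\}$.*

**Step $t$** $(t=1,\dots,T)$**:** *Having observed $\eta^t$, set $W_t:=V_t(y,\eta^t;S^I)$. If $W_t=\infty$, stop, set all remaining decisions to zero, and put $W_s:=\infty$ for $s>t$. Otherwise proceed as follows.*

1. *Fix the budget $B:=\mathbf{Round}(a)$, where $a(S):=V_t(y,\eta^t;S)$.*
2. *Repeat $m_t$ times: append $\mathbf{Round}(a)$ to $y$, where*
$$a(S):=\min\{z\in\mathbb R:V_t((y,z),\eta^t;S)\le B\},\qquad\min\emptyset=+\infty.$$

*The $m_t$ appended numbers form the decision $\hat x_t$.*

There are at most $m+T\le2m$ calls of Round, so $|I|\ge2$ before each call. The grids are supplied by a *grid rule*, which specifies $G$ as a function of the number of the call and the current values of $\eta^t$, $y$ and $B$. We call the rule *admissible with $L$ ranks* if all its grids have fewer than $2^L$ points and every interval (5) that occurs is a single point or meets its grid. The algorithm then defines a policy $\hat x$.

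**Proposition 4** *Let (A2) and (A3) hold, and let the grid rule be admissible. Then all calls of Round are well defined, $W_1=\hat v$, and $f(\hat x,\eta)\le W_T$. If $t\ge2$, the algorithm has not stopped before Step $t$, and $I$ is the set retained after Step $t-1$, then*

$$
\frac1n\sum_{\zeta\in S^I_t}W_t(\eta^{t-1},\zeta)\le W_{t-1}(\eta^{t-1}). \tag{6}
$$

*Proof* Consider a Step $t$ with $W_t<\infty$. We claim that after each of its calls

$$
V_t(y,\eta^t;S^I)\le B\le W_t. \tag{7}
$$

For the call that fixes the budget, this follows from (V2) and (5).

Suppose that (7) holds before a decision is appended, and put

$$
Z(S)=\{z\in\mathbb R:V_t((y,z),\eta^t;S)\le B\}.
$$

By (V1) and (7), $Z(S^I)$ is a nonempty compact interval. By (V2) it is contained in the compact interval $Z(S^{I\setminus\{i\}})$ for every $i\in I$. Hence the call is well defined, and both endpoints of (5) lie in $Z(S^{I\setminus\{i\}})$. So does $\langle R\rangle$, by convexity. Thus (7) persists when $i$ is removed.

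At the end of Step $t$, the left-hand side of (7) equals $f(\hat x,\eta)$ if $t=T$. If $t<T$, it equals the left-hand side of (6) for stage $t+1$. If the algorithm stops, then $W_T=\infty$ and the bound on $f$ is trivial. □

The function $W_t(\eta^{t-1},\cdot)$ depends, through the earlier decisions, on the same observations over which it is averaged in (6). The next result limits this dependence.

**Proposition 5** *Fix a grid rule that is admissible with $L$ ranks, a stage $t\ge2$, a history $\eta^{t-1}$ and a block $j$. Without using the stage-$t$ observations of block $j$, one can construct a family of at most $((L+1)M)^{2m}$ functions on $\Xi_t$ with the following property. If the algorithm has not stopped before Step $t$ and retains $j$ after Step $t-1$, then $W_t(\eta^{t-1},\cdot)$ belongs to the family.*

*Proof* The *transcript* of the first $t-1$ steps records the label and the removed block of each call of Round. There are at most $((L+1)M)^{2m}$ transcripts. Assume that $j$ is retained. We show that the outputs of all these calls can be reconstructed from the transcript without block $j$.

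Suppose that the earlier outputs are known. Then the current $y$, $B$, $I$ and $G$ are known, and

$$
c=a(S^{I\setminus\{j\}})
$$

can be computed without block $j$. By the choice of the removed block $i$,

$$
a(S^{I\setminus\{i\}})\le c\le a(S^I).
$$

Thus $c$ belongs to the interval (5). By Lemma 3, the point $c$ and the recorded label determine the output.

Carry out this reconstruction for every conceivable transcript, omitting those for which it is undefined. Each remaining transcript yields decisions $y$ for the first $t-1$ stages, a set $I$, and hence the function

$$
\zeta\mapsto V_t\big(y,(\eta^{t-1},\zeta);S^I\big).
$$

By (V3), this function involves the stage-$t$ observations only through $y$. These functions form the required family. □

The size of the family depends on the number of ranks and not on the number of grid points. We can therefore afford grids of exponential size, which we take from the data.

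Let $N=n^3$, and call $(\zeta_{t,1},\dots,\zeta_{t,N})$ the *pool* of stage $t$. Its first $n$ entries are those of the tree. Let $\mathcal S$ be the collection of tuples obtained by selecting, at each stage, a nonempty set of at most $n$ pool indices. For a call Round$(a)$ we use the grid

$$
G=\{a(S):S\in\mathcal S\}\cap\mathbb R. \tag{8}
$$

This grid contains $a(S^I)$ and has at most $N^{n(T-1)}$ points. So the rule is admissible with $L=\lceil3nT\log_2n\rceil$ ranks. It does not change when a pool is reordered.

We can now state the main result.

**Theorem 6** *Let (A1)–(A3) hold and let $\varepsilon,\delta\in(0,\frac12]$. Assume that one of the following conditions is satisfied:*

*(a) $n\ge2^{15}m^2(T/\varepsilon)^3\ln(n/\delta)$, and $M=\lceil32mT/\varepsilon\rceil$;*

*(b) $f$ takes only the values $0$ and $+\infty$, $n\ge2^{9}m^2(T/\varepsilon)\ln(n/\delta)$, and $M=2m+1$.*

*Let $\hat x$ be the policy of Algorithm 1 with the grids (8). Then, with probability at least $1-\delta$ over the pools,*

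$$
\mathbb E_\varepsilon[f(\hat x,\eta)]\le\hat v, \tag{9}
$$

*where the truncated expectation is taken with respect to $\eta$.*

*Proof* Put $\alpha=\varepsilon/(8T)$. In both cases

$$
n\alpha\ge64m^2\ln(n/\delta), \tag{10}
$$

and in case (a) the same holds with $\alpha^3$ in place of $\alpha$. It follows that $M\le n$, $L+1\le n^2$ and $(2m+1)n/N\le\alpha$. In particular, each family in Proposition 5 has at most $n^{6m}$ members.

Fix $t\ge2$ and a history $\eta^{t-1}$, and write $W=W_t(\eta^{t-1},\cdot)$. We show that (4), with $\beta=4\alpha$, fails with probability at most $2\delta/n$ over the pools. If the algorithm has stopped before Step $t$, then (4) is trivial, so we consider only outcomes in which it has not. Let $\hat P$ be the empirical distribution of the stage-$t$ pool, and let $\hat P_j$ be that of the stage-$t$ observations in block $j$.

*From the true distribution to the pool.* Each output of Round equals $a(S)$ for some $S\in\mathcal S$, where $a$ is determined by the history and the earlier outputs. Hence $W$ can be described by at most $2m$ tuples of index sets for the calls, and one more for $S^I$. There are at most $N^{(2m+1)nT}$ descriptions.

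Fix a description, and let $w$ be the function it yields, whenever this is defined. By (V3), $w$ involves at most $2mn$ entries of the stage-$t$ pool, at fixed positions. The other entries number at least $N/2$ and are independent of $w$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the empirical distribution function of $k$ independent observations deviates from the true one by more than $\alpha$ with probability at most $2e^{-2k\alpha^2}$. We apply this to the values of $w$ at the other entries. Restoring the omitted entries changes a relative frequency by at most $2mn/N$. A union bound gives

$$
P_t(W>\tau)\le\hat P(W>\tau)+\alpha+\frac{2mn}{N}\qquad\text{for all }\tau, \tag{11}
$$

except with probability $2N^{(2m+1)nT}e^{-N\alpha^2}$. This is at most $\delta/n$, because $(2m+1)nT\ln N\le9m^2n\ln n$, whereas (10) gives $N\alpha^2=n(n\alpha)^2\ge64m^2n\ln(n/\delta)$.

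*From the pool to a block.* Reorder the stage-$t$ pool by an independent uniform permutation before running the algorithm. This does not change the joint law of the observations. Fix a block $j$. Condition on all pools in their original order, and on the indices that the permutation places in the blocks other than $j$. Then the grid rule (8) is fixed, and so is the family of Proposition 5.

Under this conditioning, the stage-$t$ part of block $j$ is a uniform sample without replacement from the pool entries not placed in the other blocks. Let $\tilde P$ be the empirical distribution of those entries. For every set $A$,

$$
\hat P(A)\le\tilde P(A)+n/N. \tag{12}
$$

*Case (a).* Here $4m/\alpha\le M\le5m/\alpha$, so block $j$ has size $b\ge n\alpha/(10m)$. For a fixed set $A$, Hoeffding's inequality for sampling without replacement (Hoeffding 1963) shows that $\tilde P(A)>\hat P_j(A)+\alpha$ has probability at most $e^{-2b\alpha^2}$. For each member $w$ of the family, the sets $\{w>\tau\}$ have at most $N$ distinct nonempty intersections with the pool. A union bound over blocks, members and thresholds leaves an exceptional probability of at most

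$$
M\,n^{6m}N\,e^{-n\alpha^3/(5m)}\le n^{6m+4}(\delta/n)^{12m}\le\delta/n.
$$

Outside the two exceptional events, (11), (12) and Proposition 5 give

$$
P_t(W>\tau)\le\hat P_j(W>\tau)+3\alpha \tag{13}
$$

for all $\tau$ and all blocks $j$ in the set $I$ retained after Step $t-1$.

The removed blocks contain at most a fraction $4m/M\le\alpha$ of the $n$ observations. Weighting (13) by the block sizes and summing over $j\in I$ therefore yields

$$
P_t(W>\tau)-4\alpha\le\frac1n\,\#\{\zeta\in S_t^I:W(\zeta)>\tau\}.
$$

Take the positive part and integrate over $\tau\ge0$. By (2) and (6), this proves (4).

*Case (b).* Now all values of $W$ and $W_{t-1}$ are $0$ or $\infty$. Since the algorithm has not stopped, $W_{t-1}=0$. By (6), $W$ vanishes on every retained block, and there is at least one such block.

Each block has size $b\ge n/(5m)$. It misses a fixed set $A$ with $\tilde P(A)>\alpha$ with probability at most $(1-\alpha)^b\le e^{-n\alpha/(5m)}$. Apply this to the sets $\{w>0\}$. The union bound over blocks and members of the family is again at most $\delta/n$, by (10). Outside the two exceptional events, (11) and (12) give $P_t(W>0)\le3\alpha$. Hence $\mathbb E_{4\alpha}[W]=0$, which is (4).

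*Conclusion.* Let $\mathcal B_t$ be the sets of Proposition 1 for $\beta=4\alpha$. They depend on the pools. By Fubini's theorem, the expectation of $\sum_t\mathbb P(\mathcal B_t\mid\text{pools})$ is at most $2T\delta/n\le\varepsilon\delta/2$. By Markov's inequality, this sum is at most $\varepsilon/2$ with probability at least $1-\delta$. Since $T\beta=\varepsilon/2$, Propositions 1 and 4 give (9). □

For statements about optimal values, the pools are only a device of the proof, and (A3) can be dropped.

**Corollary 7** *Let (A1) and (A2) hold, and let $n$ and $f$ satisfy condition (a) or (b) of Theorem 6. Then $\mathbb P(\hat v\ge v_\varepsilon)\ge1-\delta$.*

*Suppose in addition that (a) holds, that $v<\infty$, and that the finite values of $f$ are at most $K$ for some $K>0$. Then, with probability at least $1-2\delta$,*

$$
v_\varepsilon\le\hat v\le v+\varepsilon K.
$$

*If (A3) holds as well, then with probability at least $1-2\delta$ the policy of Theorem 6 satisfies*

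$$
\mathbb P\big(f(\hat x,\eta)=\infty\big)\le\varepsilon
\quad\text{and}\quad
\mathbb E\big[f(\hat x,\eta)\,1_{\{f(\hat x,\eta)<\infty\}}\big]\le v+2\varepsilon K.
$$

*Proof* Let $\hat v_D$ be the value of the tree problem with the additional constraint $x\in[-D,D]^m$. Theorem 6 gives $\mathbb P(\hat v_D<v_\varepsilon)\le\delta$. The tree is finite, so $\hat v_D\downarrow\hat v$ as $D\to\infty$. The events $\{\hat v_D<v_\varepsilon\}$ therefore increase to $\{\hat v<v_\varepsilon\}$, which proves the first assertion.

Next fix a policy with expected cost at most $v+\varepsilon K/2$. Its average cost over the tree is an upper bound for $\hat v$. Partition the scenarios into classes by shifting all indices $i_2,\dots,i_T$ simultaneously modulo $n$. Each class consists of $n$ independent copies of $\eta$. By convexity of the exponential function, the average over the tree satisfies Hoeffding's exponential moment bound for a mean of $n$ independent terms in $[0,K]$. Hence

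$$
\mathbb P(\hat v>v+\varepsilon K)\le e^{-n\varepsilon^2/2}\le\delta.
$$

The last assertion follows from (9) and (2), since the omitted finite costs contribute at most $\varepsilon K$. □

Part (b) of the theorem gives a multistage version of the scenario theorem for worst-case costs, with no restriction on the form of the policies.

**Corollary 8** *Let (A1)–(A3) hold, and let the finite values of $f$ be bounded. Let $\hat v_{\max}$ be the minimum, over policies on the sampled tree, of the largest cost of a scenario. If $\varepsilon,\delta\in(0,\frac12]$ and $n\ge2^9(m+1)^2(T/\varepsilon)\ln(n/\delta)$, then the pools determine a policy $\hat x$ that, with probability at least $1-\delta$, satisfies*

$$
\mathbb P\big(f(\hat x,\eta)>\hat v_{\max}\big)\le\varepsilon.
$$

*Proof* There is nothing to prove for samples with $\hat v_{\max}=\infty$. Let $K$ bound the finite values of $f$. Add a variable $z$ as the first component of $x_1$, and apply Theorem 6(b) to the constraints $f(x,\eta)\le z\le K$. The smallest value of $z$ that is feasible on the full tree is $\hat v_{\max}$. By (V2) and (5), the value of $z$ chosen by the algorithm is no larger. □

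The estimate for optimal values carries over to trees in which every node receives its own sample. Let $\xi=(\xi_1,\dots,\xi_T)$ be any process in $\mathbb R^d$ with deterministic $\xi_1$. A *randomized policy* is a process $x$, possibly on a larger probability space, such that $(x_1,\dots,x_t)$ and $\xi$ are conditionally independent given $(\xi_1,\dots,\xi_t)$ for every $t$.

**Corollary 9** *Let $f(x,\xi)$ satisfy (A2), and let $n$ and $f$ satisfy condition (a) or (b) of Theorem 6. Generate a tree by drawing $n$ successors of each node independently from the conditional distribution of the next value of $\xi$. With probability at least $1-\delta$, its optimal value is at least the infimum of $\mathbb E_\varepsilon[f(x,\xi)]$ over randomized policies.*

*Proof* There are measurable maps $\Phi_t$ such that $\Phi_t(\xi_1,\dots,\xi_{t-1},U)$ has the conditional law of $\xi_t$ when $U$ is an independent uniform variable. Fix an integer $Q>Tn^2$. Let $\eta_t$ consist of a uniform index $\lambda_t\in\{1,\dots,Q\}$ and of uniform variables $U_t^\omega$, $\omega\in\{1,\dots,Q\}^{t-2}$, all independent. Generate the process by

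$$
\xi_t=\Phi_t\big(\xi_1,\dots,\xi_{t-1},U_t^{(\lambda_2,\dots,\lambda_{t-1})}\big).
$$

The conditional law of the future of $\xi$ given $\eta^t$ depends only on $(\xi_1,\dots,\xi_t)$. Thus every policy for $\eta$ is a randomized policy for $\xi$.

With probability at least $1-Tn^2/Q$, the $n$ sampled indices are distinct at every stage. On this event, distinct nodes use distinct uniform variables. Conditionally on it, the sampled tree therefore has the law of the tree in the statement. By Corollary 7, the exceptional probability is at most $\delta/(1-Tn^2/Q)$. Let $Q\to\infty$. □

## 4 Linear Models

Computing the grids (8) requires the solution of exponentially many tree problems. For linear models they can be replaced by explicit grids, and the pools become unnecessary. We impose the following condition.

**(A4)** We have $f(x,\eta)=c_0(\eta)+\langle c(\eta),x\rangle$ if $A(\eta)x\le h(\eta)$ and $x\in[-D,D]^m$, and $f(x,\eta)=+\infty$ otherwise. The matrix $A(\eta)$ has $r$ rows. The number $D$ and all entries of $c_0$, $c$, $A$ and $h$ are integers of absolute value at most $2^\kappa$, where $\kappa\ge1$ is an integer.

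Costs, right-hand sides, technology matrices and recourse matrices may all be random.

**Theorem 10** *There is an absolute constant $C$ with the following property. Let (A1), (A2) and (A4) hold, let $\varepsilon,\delta\in(0,\frac12]$, and let*

$$
n\ge Cm^2(T/\varepsilon)^3\big(T\ln n+\ln(\kappa/\delta)\big).
$$

*Then Algorithm 1, with $M$ as in Theorem 6(a) and an explicit grid rule, satisfies (9) with probability at least $1-\delta$. It uses only the $n$ observations per stage that define the tree. Along any realization of $\eta$ it solves at most $2m(M+1)$ linear programs. Given the coefficients of the model, its running time is polynomial in $n^T$, $r$ and $\kappa$. If $c_0$ and $c$ vanish, then $(T/\varepsilon)^3$ may be replaced by $T/\varepsilon$, with $M=2m+1$.*

*Proof* Put

$$
p=mn^T,\qquad\Delta=n^T\big(p\,n^T2^\kappa\big)^p,\qquad H=(m+1)4^\kappa.
$$

At a call of Round in Step $t$, let $q$ be the least common denominator of $B$ and the components of $y$. Each of the at most $M+1$ values of $a$ needed in the call lies in $[-H,H]$. It is the optimal value of a linear program over a nonempty polytope, whose at most $p$ variables are the decisions at the nodes of a subtree.

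Multiply the cost row by $n^{T-t}$. The matrix of this program then has integer entries of absolute value at most $n^T2^\kappa$, and all constant terms belong to $q^{-1}\mathbb Z$. By Cramer's rule, $q\,a(S)$ is a fraction with denominator at most $\Delta$. Consequently the interval (5) is a single point or has length at least $1/(q\Delta^2)$. The grids

$$
G=\frac{1}{q\Delta^2}\,\mathbb Z\cap[-H,H]
$$

are therefore admissible.

Each call increases $q$ by a factor of at most $\Delta^2$. So every grid that occurs has at most $2H\Delta^{4m}+1$ points. For values of $q$ that cannot occur at a given call, we let the rule return $\{0\}$. Since $m\le n$, we obtain

$$
L=O(m\ln\Delta),\qquad\ln(L+1)=O(T\ln n+\ln\kappa).
$$

The point of highest rank in an interval is found by comparing the binary expansions of its first and last grid indices. All numbers that occur have length polynomial in $n^T$ and $\kappa$. This proves the bound on the running time.

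The grid rule is fixed in advance. By Proposition 5, the stage-$t$ observations of block $j$ are thus independent of the corresponding family. The Dvoretzky–Kiefer–Wolfowitz inequality gives (13) directly, for all retained blocks, except with probability

$$
2M\big((L+1)M\big)^{2m}e^{-n\alpha^3/(5m)},\qquad\alpha=\varepsilon/(8T).
$$

This is at most $\delta/n$ if $C$ is large enough. If $c_0$ and $c$ vanish, we use instead that a block misses a set of $P_t$-probability greater than $\alpha$ with probability at most $e^{-n\alpha/(5m)}$. In both cases the proof ends as that of Theorem 6. □

*Remark 2* The number $L$ in this proof exceeds the number of scenarios of the tree. A union bound over the grid points would require $n$ to exceed $L$, which is impossible. Leaving out blocks replaces $L$ by $\ln L$, and this is what makes the bound polynomial.

*Remark 3* For a single convex decision followed by one observation, the scenario theorem needs a sample size of order $m/\varepsilon$ at fixed confidence (Campi and Garatti 2008). Theorem 6(b) has the same dependence on $\varepsilon$, up to a logarithm. We do not know whether its factor $m^2T$ can be replaced by $m$, and we do not claim that the exponents in Theorem 6(a) are optimal.
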